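# Instance-dependent Lower Bounds and Sharp Rates for the Randomized-Midpoint Diffusion Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao and Li showed that a randomized-midpoint diffusion sampler reaches total variation (TV) error $\varepsilon$ in $\min\{d,d^{2/3}L^{1/3},d^{1/3}L\}\varepsilon^{-2/3}$ iterations, up to logarithmic factors. Here $d$ is the dimension and $L$ is a non-uniform Lipschitz constant of the score. We study how far this can be improved. We construct Gaussian mixtures on which the sampler needs $d^{1/4}L^{3/4}\varepsilon^{-1/2}$ iterations, even with exact scores. If the random schedule is redrawn for each sample, we prove a matching upper bound for all $L\le d$ and $\varepsilon\le\sqrt{L/d}$. In particular, the complexity without smoothness is $\widetilde\Theta(d/\sqrt\varepsilon)$. If one schedule is shared by all samples, as in the original analysis, the exponent $2/3$ cannot be improved. In that case $d^{1/3}L^{1/2}\varepsilon^{-2/3}$ iterations are necessary and $d^{1/3}L^{2/3}\varepsilon^{-2/3}$ suffice.

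## 1 Introduction

A diffusion sampler turns Gaussian noise into data by integrating a differential equation driven by the scores of the noised data distribution. Its cost is the number of score evaluations. For arbitrary targets, DDPM needs at most $\widetilde O(d/\varepsilon)$ of them [3, 13], and an accelerated variant needs at most $\widetilde O(d^{5/4}/\sqrt\varepsilon)$ [12].

Smooth scores allow a sublinear dependence on $d$, for example through the randomized midpoint method [15, 8]. Jiao and Li [10] analyzed a sampler of this type under a Lipschitz condition that only has to hold with high probability. Their bound has three regimes in $L$ and remains valid when $L=\infty$. It comes without a lower bound.

The lower bounds we know for particular discretizations use Gaussian targets [11, 6]. A Gaussian has $L\le1$, so these examples say nothing about the dependence on $L$. This leaves open which parts of the bound in [10] describe the sampler and which come from its analysis.

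### 1.1 Our contributions

The answer depends on how the sampler's random time grid is used. The analysis in [10] controls the output law given the grid, which is the relevant law when many samples *share* a schedule. One can also draw a *fresh* schedule for each sample. The table gives our iteration complexities for $L\le d$, without logarithmic factors. Larger values of $L$ behave like $L=d$.

| Schedule | Necessary (Theorem 1) | Sufficient (Theorem 2) |
|---|---|---|
| fresh | $d^{1/4}L^{3/4}\varepsilon^{-1/2}+d^{1/3}L^{1/2}\varepsilon^{-1/3}$ | $d^{1/4}L^{3/4}\varepsilon^{-1/2}+d^{1/3}L^{2/3}\varepsilon^{-1/3}$ |
| shared | $d^{1/4}L^{3/4}\varepsilon^{-1/2}+d^{1/3}L^{1/2}\varepsilon^{-2/3}$ | $d^{1/3}L^{2/3}\varepsilon^{-2/3}$ |

The first row is tight whenever $\varepsilon\le\sqrt{L/d}$. Both rows are tight at all accuracies when $L$ is polylogarithmic. Elsewhere a gap remains, of at most $d^{1/18}$ in the first row and $L^{1/6}$ in the second.

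- **Comparison with [10].** For a shared schedule we save a factor $\min\{L,d/L\}^{1/3}$, and the three regimes become one. For a fresh schedule the error decays as $T^{-2}$ rather than $T^{-3/2}$. The factor $d^{1/3}$ for smooth targets and the factor $d$ for general targets are both necessary.

- **Comparison with earlier lower bounds.** Chen, Chewi, Lu and Zhang [6] showed that a random evaluation time common to all coordinates forces $d^{1/3}$ steps in midpoint Langevin methods. Our $d^{1/3}$ has the same origin, and the powers of $L$ are new. Gao and Jiao [7] showed that the worst-case acceleration of the probability flow at one noise level has order $d^{5/4}$. That is a local error, and noise injected later could erase it. We show that errors of this kind survive in the output law.

- **Comparison with other samplers.** Random codes force any sampler to make $\widetilde\Omega(\sqrt d)$ queries to approximate scores [17], and adaptive methods now attain this [4, 18]; see also [5]. Theorem 1 shows that the present sampler is slower than those methods once $L\gg d^{1/3}$. At constant accuracy, Theorem 2 beats $\sqrt d$ for $L\ll d^{1/4}$, whereas [10] required $L\ll d^{1/6}$. A recent preprint [19] gives a second-order guarantee with linear dependence on $d$, so we do not claim the case $L\asymp d$ of our upper bound as new.

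**Organization.** Section 2 describes the sampler and Section 3 states the results. Section 4 proves them, with the lemmas deferred to the appendices. Section 5 lists open questions.

## 2 Preliminary

### 2.1 Score-based diffusion models

**Forward process.** Let $X\sim p_{\sf data}$ and let $Z\sim\mathcal N(0,I_d)$ be independent of $X$. For $a\in(0,1)$, let $s_a^\star$ be the score of $x=\sqrt a\,X+\sqrt{1-a}\,Z$. We use the coordinates
$$
t=\log\frac a{1-a},\quad \sigma=e^{-t/2},\quad \varpi=a(1-a)=\frac{da}{dt},\quad u=\frac x{\sqrt a},\quad y=\frac u\sigma=e^{t/2}X+Z .
$$
Let $p_t$ be the density of $y$, and put
$$
r=\nabla\log p_t=-\mathbb E[Z\mid y],\qquad \Sigma=I+\nabla r=\operatorname{Cov}(Z\mid y).
$$

**Probability flow.** The ODE
$$
\frac{du}{da}=F(a,u):=\frac{s_a^\star(\sqrt a\,u)}{2a^{3/2}}=\frac{\sigma}{2\varpi}\,r,\qquad\text{equivalently}\qquad \frac{dy}{dt}=\frac{y+r}2,
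$$
has marginals $p_t$. Write $\mathcal D$ for the $t$-derivative along it. Along a trajectory,
$$
\frac{dF}{da}=\frac{\sigma}{2\varpi^2}A,\qquad A:=\mathcal Dr+\beta r,\qquad \beta=2a-\tfrac32. \tag{1}
$$
We call $A$ the acceleration.

Let $f$ be a bounded random variable with $(f,X)$ independent of $Z$, and let $\hat f_t(y)=\mathbb E[f\mid y]$. Both $p_t$ and $p_t\hat f_t$ solve $\partial_t\rho=-\frac12\operatorname{div}(\nabla\rho+y\rho)$. Hence $2\mathcal D\hat f=-p_t^{-1}\operatorname{div}(p_t\nabla\hat f)$, and for test functions $\varphi$,
$$
2\,\mathbb E[\varphi\,\mathcal D\hat f]=\mathbb E[\nabla\varphi\cdot\nabla\hat f],\qquad \frac d{dt}\operatorname{Var}\hat f_t=\mathbb E|\nabla\hat f_t|^2. \tag{2}
$$

### 2.2 Sampling algorithm

We restate the sampler of [10] with increasing indices. It runs $K$ rounds of $N=2T/K$ steps. We take $N\ge4$ even.

**Randomized schedule.** Put $h=c_1\log T/T$, $\hat a_{-1}=T^{-c_0}$ and $\hat a_i=\hat a_{i-1}+h\hat a_{i-1}(1-\hat a_{i-1})$. The cell $I_i=[\hat a_{i-1},\hat a_i]$ contains the node $a_i=\hat a_{i-1}+\xi_i|I_i|$, where the $\xi_i$ are independent and uniform on $[0,1]$. Each cell has $t$-length $h(1+O(h))$.

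We call the nodes $a_{kN/2}$ *anchors* and denote their times by $t_k$. The other nodes are *free*.

**Sampling procedure.** Start from $x=Y_0\sim\mathcal N(0,I_d)$. Round $k=0,\dots,K-1$ integrates from $t_k$ to $t_{k+2}$. Number its nodes and cells locally by $0,\dots,N$. The update is
$$
U_j=U_0+(\hat a_0-a_0)\widetilde F_0+\sum_{0<i<j}|I_i|\,\widetilde F_i+(a_j-\hat a_{j-1})\widetilde F_{j-1},\qquad 1\le j\le N, \tag{3}
$$
where $U_0=Y_k/\sqrt{a_0}$ and $\widetilde F_i$ is $F(a_i,U_i)$ computed with the estimated score.

The round ends by adding noise to return to time $t_{k+1}$. In the coordinate $y$ this is
$$
y\mapsto e^{-\delta_k/2}\big(y+\sqrt{v_k}\,\zeta_k\big),\qquad \delta_k=t_{k+2}-t_{k+1},\quad v_k=e^{\delta_k}-1,\quad \zeta_k\sim\mathcal N(0,I_d). \tag{4}
$$
The result, in the coordinate $x$, is $Y_{k+1}$. Put $\delta=Nh/2=c_1\log T/K$. We will always have $\delta\le1$, so $\delta_k=\delta+O(h)$ and $v_k\asymp\delta$.

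**Our goal.** Let $q_k$ be the true law of $x$ at time $t_k$, and let $p_{Y_K}$ be the output law given the schedule. With expectations over the schedule, define
$$
\mathcal E_{\rm shared}=\mathbb E\,\mathsf{TV}(q_K,p_{Y_K}),\qquad \mathcal E_{\rm fresh}=\mathsf{TV}(\mathbb Eq_K,\mathbb Ep_{Y_K}).
$$
By convexity, $\mathcal E_{\rm fresh}\le\mathcal E_{\rm shared}$.

## 3 Main results

### 3.1 Assumptions

The assumptions are those of [10].

**Assumption 1.** $\mathbb E|X|^2\le T^{c_R}$.

**Definition 1.** A target has non-uniform Lipschitz constant at most $L\ge1$ if, for each $t$, with probability at least $1-c(T+d)^{-4}$ over $y\sim p_t$,
$$
|r(y+v)-r(y)|\le L|v|\qquad\text{for all }|v|\le C\sqrt{d\log T}/L .
$$

**Assumption 2.** Let $\varepsilon_{k,i}^2$ be the mean squared score error at the $i$-th iterate of round $k$, when that round starts from $Y_k\sim q_k$. The mean includes the schedule. Put $\varepsilon_{\sf score}^2=T^{-1}\sum_{k<K}\sum_{i<N}\varepsilon_{k,i}^2$.

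We fix $c_R\ge5$, $c_0\ge c_R+10$ and $c_1\ge3c_0$, and take $T$ sufficiently large. Implicit constants depend only on these and on the constants in Definition 1. The notation $o(\cdot)$ refers to $T\to\infty$, uniformly in the other parameters.

### 3.2 Lower bound

The hard target consists of independent copies of the following block.

**Example 1 (a codebook hidden in the cube).** Fix $z_1,\dots,z_H\in\{\pm1\}^n$ and a small absolute constant $\eta>0$. Draw a label $f\sim\mathrm{Bernoulli}(\eta)$. If $f=0$, let $\Xi$ be uniform on $\{\pm1\}^n$. If $f=1$, let $\Xi=z_j$ for a uniform index $j$. The block is $X=\Xi+\mathcal N(0,I_n)$.

Here $x\sim\sqrt a\,\Xi+\mathcal N(0,I_n)$. With $\mathsf C=\operatorname{Cov}(\Xi\mid x)$, we have $\Sigma=aI+\varpi\mathsf C$ and $\|\mathsf C\|\le n$. So $r$ is globally $n$-Lipschitz.

**Theorem 1.** Suppose $\log^6T\le L\le d\log T$ and $K\ge c_1L\log T$. There is a target on $\mathbb R^d$ that satisfies Assumption 1 and has globally $L$-Lipschitz $r$, for which the sampler with exact scores has
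$$
\mathcal E_{\rm fresh}\gtrsim\min\Big\{1,\ \frac{K\sqrt{dL}}{T^2}+\frac{dL^{3/2}}{T^3\log T}\Big\},\qquad
\mathcal E_{\rm shared}\gtrsim\min\Big\{1,\ \frac{K\sqrt{dL}}{T^2}+\sqrt{\frac{dL^{3/2}}{T^3\log T}}\Big\}.
$$
The target is a Gaussian mixture padded with zero coordinates. It does not depend on the realized schedule.

### 3.3 Upper bound

**Theorem 2.** Suppose Assumptions 1 and 2 hold, the non-uniform Lipschitz constant is at most $L$, and $K\ge c_1L\log T$. Then
$$
\mathcal E_{\rm fresh}\lesssim\frac{K\sqrt{dL}\,\log^{3/2}T}{T^2}+\frac{KdL\log^3T}{T^3}+\varepsilon_{\sf score}\sqrt{\log T},
$$
$$
\mathcal E_{\rm shared}\lesssim\sqrt{\frac{KdL\log^3T}{T^3}}+\varepsilon_{\sf score}\sqrt{\log T}.
$$

**Iteration complexity.** Definition 1 always holds with some $L\asymp d\log T$, by Lemma 1 below. The number of rounds used in [10] is therefore of the form $K\asymp L\log T$. Substituting it into the two theorems gives the table in Section 1.1.

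**Two sources of error.** The term $K\sqrt{dL}/T^2$ is a bias. It arises because the first and last steps of each round use one-sided quadrature. The theorems determine it up to logarithms throughout the range of Theorem 1.

The other discretization term is noise from the free nodes. It enters $\mathcal E_{\rm shared}$ at first order. Redrawing the schedule cancels the first-order effect and leaves only its square.

## 4 Analysis

Steps 1–3 prove Theorem 2. Steps 4–6 reuse them to prove Theorem 1. For a random vector, $\|\cdot\|_p$ is the $L^p$ norm of its Euclidean length.

### 4.1 Step 1: bound the acceleration

Call $y$ *regular* at time $t$ if, for a large constant $C$ and all $v\in\mathbb R^d$,
$$
|r(y+v)-r(y)|\le CL|v|,\qquad |r(y+v)-r(y)-\nabla r(y)v|\le CL^{3/2}|v|^2 .
$$

**Lemma 1.** Under Definition 1, $y\sim p_t$ is regular with probability $1-O((T+d)^{-4})$. If $r$ is globally $L$-Lipschitz, every point is regular. Every target satisfies Definition 1 with some $L\asymp d\log T$.

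**Lemma 2.** Let $\Lambda(t)=d+\mathbb E\|\Sigma\|_F^2$. For every $t$ and every interval $I$,
$$
\mathbb E[r^\top\Sigma r]\le2\Lambda,\qquad \mathbb E|A|^2\lesssim L\Lambda,\qquad \Lambda'\ge-CL\Lambda,\qquad \int_I\Lambda\,dt\le d(1+2|I|).
$$

The squared acceleration is thus $O(dL)$ on average over time. The corresponding estimate in [10] is $\widetilde O(d\min\{d,L^2\})$.

Let $\gamma_k^2$ be the supremum of $L\Lambda$ over the cells of round $k$. Since $L\delta\le1$, the third inequality bounds $\gamma_k^2$ by a constant times the average of $L\Lambda$ over the following interval of length $\delta$. These intervals have bounded overlap. So, for the rounds that meet a time interval $I$,
$$
\delta\sum_{k\text{ meeting }I}\gamma_k^2\lesssim dL(1+|I|),\qquad\text{and in particular}\qquad \delta\sum_{k<K}\gamma_k^2\lesssim dL\log T. \tag{5}
$$

### 4.2 Step 2: expand the error of one round

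Start round $k$ and the exact flow from the same point with law $q_k$. Write $F(a)$ for $F$ along the exact trajectory, and $\sigma_N=\sigma(a_N)$. The quadrature errors, in the coordinate $y$, are
$$
\chi_i=\frac1{\sigma_N}\int_{I_i}\big(F(a_i)-F(a)\big)\,da,
$$
$$
b_k=\chi_{N/2}+\frac1{\sigma_N}\int_{a_0}^{\hat a_0}\big(F(a_0)-F(a)\big)\,da+\frac1{\sigma_N}\int_{\hat a_{N-1}}^{a_N}\big(F(a_{N-1})-F(a)\big)\,da. \tag{6}
$$
Put $\epsilon_k^2=\delta h\sum_i\varepsilon_{k,i}^2$ and $\kappa_k=h^3\gamma_k^2+\epsilon_k^2/\delta$.

**Lemma 3.** There is a function $e_k$ of the starting point and the schedule that equals the endpoint error of (3), in the coordinate $y$, whenever the exact trajectory is regular at all nodes. It satisfies
$$
e_k=\ell_k+b_k+\rho_k'+\rho_k'',\qquad \ell_k=\sum_{i\text{ free}}\Pi_i\chi_i .
$$
The matrices $\Pi_i$ depend only on the exact trajectory, and $\|\Pi_i-I\|\lesssim L\delta$. Moreover,
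$$
\|e_k\|_2^2\lesssim\delta\kappa_k,\qquad \|b_k\|_2\lesssim h^2\gamma_k,\qquad \|\rho_k'\|_2\lesssim L\delta h^2\gamma_k+\epsilon_k,\qquad \|\rho_k''\|_1\lesssim\sqrt\delta\,\kappa_k .
$$

By (5),
$$
\kappa:=\sum_k\kappa_k\lesssim\frac{KdL\log^3T}{T^3}+\varepsilon_{\sf score}^2\log T. \tag{7}
$$

### 4.3 Step 3: linearize the likelihood ratio

This step treats the mean of a local error separately from its size. That is the classical weak/strong error principle; see [14], and [1] for a version in KL divergence.

We may assume $d\le T^3$ and $\varepsilon_{\sf score}^2\log T\le1$, since otherwise Theorem 2 is trivial. Convexity gives $\mathsf{KL}(q_0\|\mathcal N(0,I_d))\lesssim T^{c_R-c_0}+dT^{-2c_0}$. So starting from $q_0$ changes the output by $O(T^{-5})$ in TV.

Let $P$ be the law of $(Y_0,\dots,Y_K)$ for the *reference chain*, which starts from $q_0$ and replaces (3) by the exact flow. It has marginals $q_k$ and depends on the schedule only through the anchors. Let $Q$ be the law obtained by adding $e_k$ at the end of each flow phase. By (4),
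$$
R:=\frac{dQ}{dP}=\exp\big(M-\tfrac12[M]\big),\qquad M=\sum_k\frac{e_k\cdot\zeta_k}{\sqrt{v_k}},\qquad [M]=\sum_k\frac{|e_k|^2}{v_k}.
$$
Since $R-1-\log R\ge0$ and $\mathbb E_PM=0$, for every schedule we have
$$
\mathsf{KL}(P\|Q)=\tfrac12\mathbb E_P[M],\qquad \mathbb E_P|R-1-M|\le\mathbb E_P[M]. \tag{8}
$$
Here $\mathbb E_P[M]$ is the mean of the quadratic variation $[M]$. Its average over the schedule is $O(\kappa)$ by Lemma 3.

Let $\mathcal B$ be the event that some round's exact trajectory is irregular at a node. The sampler's path law agrees with $Q$ outside $\mathcal B$. The squared Hellinger distance is at most the KL divergence, so
$$
Q(\mathcal B)\le2P(\mathcal B)+2\,\mathsf{KL}(P\|Q).
$$
Also $P(\mathcal B)\lesssim T^{-3}$ by Lemma 1. Replacing the sampler by $Q$ thus costs $O(\kappa+T^{-3})$ on average. Pinsker's inequality and (7) now give the bound on $\mathcal E_{\rm shared}$.

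For $\mathcal E_{\rm fresh}$, let $\mathbb E_{\rm free}$ average over the free nodes only. This leaves $P$ unchanged, and $\mathbb E_{\rm free}\ell_k=0$. By (8) and the orthogonality of martingale increments,
$$
\begin{aligned}
\mathbb E\,\mathsf{TV}(P,\mathbb E_{\rm free}Q)&\lesssim\mathbb E\big|\mathbb E_{\rm free}M\big|+\kappa
\lesssim\Big(\sum_k\frac{\|b_k+\rho_k'\|_2^2}\delta\Big)^{1/2}+\sum_k\frac{\|\rho_k''\|_1}{\sqrt\delta}+\kappa\\
&\lesssim\frac{h^2}\delta\sqrt{dL\log T}+\varepsilon_{\sf score}\sqrt{\log T}+\kappa .
\end{aligned}
$$
Since $h^2/\delta=c_1K\log T/T^2$, this proves Theorem 2. ∎

### 4.4 Step 4: show that acceleration moves the label

For the lower bound, take one block from Example 1 with
$$
n=\lfloor L/\log^2T\rfloor,\qquad \omega=\frac{\log T}{\sqrt n},\qquad W=\{t:\ |a-\tfrac12|\le\omega\}.
$$
Then $n\le T$, $\omega=o(1)$ and $n\delta\le\log^{-2}T$. Steps 1–3 apply to the block with $d=L=n$, and every point is regular.

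A displacement along $A$ changes the posterior probability of the label at the mean rate
$$
G(t)=\mathbb E[A\cdot\nabla\hat f_t].
$$
By Cauchy–Schwarz, (2) and Lemma 2, every codebook has $\int_W|G|\,dt\lesssim n$. The next lemma attains this order.

**Lemma 4.** There is a codebook for which
$$
\int_WG\,dt\gtrsim n,\qquad \int_{\mathbb R\setminus W}\mathbb E|\nabla\hat f_t|^2\,dt\le\frac1T .
$$

### 4.5 Step 5: transfer the error to the output

Fix this codebook. Define
$$
f_*(x)=\mathbb P(f=1\mid X=x),\qquad \Delta=\mathbb E[f_*(Y_K)\mid\text{schedule}]-\eta,\qquad \mu=\frac{nh^2}\delta,\qquad \nu^2=\frac{n^2h^3}\omega .
$$

**Lemma 5.** We can write $\Delta=\Delta_1+\Delta_2+\Delta_3$, where:

1. Given the anchors, $\Delta_1$ is a sum of independent centered variables, each bounded by $O(\mu)$. Its conditional variance $\varsigma^2$ satisfies $\varsigma\gtrsim\nu$.
2. $|\Delta_2|\lesssim\mu$ and $-\mathbb E\Delta_2\gtrsim\mu$.
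3. $\mathbb E|\Delta_3|=o(\mu)$.

In addition, $\mathbb E_{q_K}f_*=\eta+O(T^{-8})$.

The main difficulty is that an error passes through many later noise injections. Appendix B.2 controls all of them at once with an energy identity.

### 4.6 Step 6: combine independent blocks

Take $B=\min\{\lfloor d/n\rfloor,\lfloor c_*^2/\mu^2\rfloor\}$ independent blocks, where $c_*$ is a small constant. Set the remaining coordinates to zero. Since $n/T^2\le\mu=o(1)$ and $d/n\ge\log T$, we have $B\ge4$ and $\mathbb E|X|^2=2nB\le2T^4$.

Turn each output block $x$ into a random sign with mean $f_*(x)-\eta$. Given the schedule, the sampler produces $B$ independent signs with mean $\Delta$. Under $q_K$, the law of the signs is within $O(\sqrt B\,T^{-8})=o(\sqrt B\mu)$ of uniform.

Let $S$ be the sum of the signs, and let $\mathbb P_\Delta$ be their law when the mean is $\Delta$. We use two elementary facts:
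$$
\mathbb P_0\big(|S|\le\sqrt B/2\big)-\mathbb P_\Delta\big(|S|\le\sqrt B/2\big)\gtrsim\min\{1,B\Delta^2\}, \tag{9}
$$
$$
\big|\mathbb E_\Delta\operatorname{sign}S-\Delta\,\mathbb E_0|S|\big|\lesssim\min\{B\Delta^2,\sqrt B|\Delta|\},\qquad \mathbb E_0|S|\asymp\sqrt B. \tag{10}
$$
For (9), the likelihood ratio of $|S|$ on the stated event is at most $(1-\Delta^2)^{(B-|S|)/2}\cosh(\Delta S)\le e^{-B\Delta^2/4}$. For (10), use
$$
\mathbb E_0\big(d\mathbb P_\Delta/d\mathbb P_0-1-\Delta S\big)^2=(1+\Delta^2)^B-1-B\Delta^2
$$
when $B\Delta^2\le1$; the other case is immediate.

Put $m=\sqrt B\mu\le c_*$, $D_j=\sqrt B\Delta_j$ and $\mathcal V=\mathbb E\min\{1,B\varsigma^2\}$. Lemma 5 gives
$$
\mathbb E[D_1^4\mid\text{anchors}]\le3(B\varsigma^2)^2+Cm^2B\varsigma^2. \tag{11}
$$

**Fresh schedule.** By Cauchy–Schwarz, any random variable $D$ has $\mathbb E\min\{1,D^2\}\ge(\mathbb ED^2)^2/(\mathbb ED^2+\mathbb ED^4)$. Applying this given the anchors yields $\mathbb E\min\{1,D_1^2\}\gtrsim\mathcal V$. Also,
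$$
\min\{1,D_1^2\}\lesssim\min\{1,B\Delta^2\}+D_2^2+|D_3| .
$$
Hence (9) implies
$$
\mathcal V\lesssim\mathcal E_{\rm fresh}+m^2+o(m).
$$
Next, (10) implies
$$
\Big|\mathbb E_\Delta\operatorname{sign}S-\big(\Delta_1\mathbf 1_{B\varsigma^2\le1}+\Delta_2\big)\mathbb E_0|S|\Big|\lesssim D_1^2\mathbf 1_{B\varsigma^2\le1}+\mathbf 1_{B\varsigma^2>1}+m^2+|D_3| .
$$
Take expectations. Since $\Delta_1$ is centered given the anchors,
$$
m\lesssim\mathcal E_{\rm fresh}+\mathcal V+m^2+o(m).
$$
For small $c_*$, these inequalities give $\mathcal E_{\rm fresh}\gtrsim m+\mathcal V\gtrsim\sqrt B\mu+\min\{1,B\nu^2\}$.

**Shared schedule.** Together, (9) and (10) show that $\mathsf{TV}(\mathbb P_\Delta,\mathbb P_0)\gtrsim\min\{1,\sqrt B|\Delta|\}$. If $\nu\ge\mu$, then (11) and the Paley–Zygmund inequality give $|\Delta_1|\gtrsim\nu$ with constant probability. Therefore
$$
\min\{1,\sqrt B\nu\}\lesssim\mathcal E_{\rm shared}+m\lesssim\mathcal E_{\rm shared}.
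$$
If $\nu<\mu$, the same conclusion follows from $m\lesssim\mathcal E_{\rm fresh}\le\mathcal E_{\rm shared}$.

Finally, if $B=\lfloor c_*^2/\mu^2\rfloor$, then $m\gtrsim1$. Otherwise $B\asymp d/n$, and
$$
\sqrt B\mu\asymp\frac{K\sqrt{dL}}{T^2},\qquad B\nu^2\asymp\frac{dL^{3/2}}{T^3\log T}.
$$
This proves Theorem 1. ∎

## 5 Discussion

We have determined the bias of the sampler of [10] up to logarithms. This settles its fresh-schedule complexity for $\varepsilon\le\sqrt{L/d}$.

We have not determined how the schedule noise depends on $L$. With $K\asymp L\log T$, the coefficient of $T^{-3/2}$ lies between $d^{1/2}L^{3/4}$ and $d^{1/2}L$. Our lower bound tests a single label per block, and targets with many labels per block might give more.

Both theorems concern $K\gtrsim L\log T$, the regime of [10]. They leave open whether fewer noise injections can give a faster sampler.

## Appendix A. Proofs of the lemmas for Theorem 2

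Posterior moments of $Z$ belong to every $L^p(p_t)$ with $p<\infty$. This justifies the differentiations and integrations by parts below.

### A.1 Proof of Lemma 1

Fix $y$ and let $\Psi(v)=\log\mathbb E[e^{-v\cdot(Z+r(y))}\mid y]$. This function is convex and nonnegative, and $\nabla\Psi(v)=r(y+v)-r(y)+v$. For every $\rho>0$, convexity gives
$$
|\nabla\Psi(v)|\le\rho^{-1}\sup_{|w|=\rho}\Psi(v+w). \tag{12}
$$

Since $\mathbb Ee^{|Z|^2/4}=2^{d/2}$, Markov's inequality gives $\mathbb E[e^{|Z|^2/4}\mid y]\le e^D$ for some $D\asymp d\log T$, outside an event of probability $c(T+d)^{-4}$. Consider such a $y$.

Jensen's inequality gives $\mathbb E[e^{|Z|^2/(4D)}\mid y]\le e$, and so $\Psi(v)\lesssim D|v|^2$. By (12), $|\nabla\Psi(v)|\lesssim D|v|$. This proves the last assertion.

We also have $|r(y)|^2\le4D$, which gives $\Psi(v)\le2|v|^2+2D$. By (12), $|\nabla\Psi(v)|\lesssim|v|+\sqrt D$. This is $O(L|v|)$ outside the ball in Definition 1. If Definition 1 also holds at $y$, we obtain $|\nabla\Psi(v)|\lesssim L|v|$ for all $v$. For a globally Lipschitz $r$, this holds at every $y$.

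It remains to deduce the quadratic bound. We now have $\Psi(v)\lesssim L|v|^2$, so the posterior is sub-Gaussian with variance proxy $O(L)$. For $|v|\le L^{-1/2}$, its exponential tilt by $v$ has a density bounded in $L^2$. Hölder's inequality then bounds the third central moments of the tilt, along unit vectors, by $O(L^{3/2})$. Up to sign, these moments are $\nabla^3\Psi(v)$, so Taylor's formula gives the quadratic bound. For $|v|>L^{-1/2}$, it follows from the linear bound. ∎

### A.2 Proof of Lemma 2

Along the flow, with the data point held fixed, $Z=y-e^{t/2}X$ has derivative $(Z+r)/2$. This has posterior mean zero. The posterior log-weight $-|Z|^2/2$ has derivative $-Z\cdot(Z+r)/2$. Therefore
$$
2\mathcal Dr=\mathsf k+\Sigma r,\qquad \mathsf k:=\operatorname{Cov}(Z,|Z|^2\mid y).
$$
Expanding $|Z|^2$ about the posterior mean gives $\mathsf k=-\nabla\operatorname{tr}\Sigma-2\Sigma r$. Thus $2\mathcal Dr=-p_t^{-1}\operatorname{div}(p_t\Sigma)$, and for vector fields $w$,
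$$
2\,\mathbb E[\mathcal Dr\cdot w]=\mathbb E\langle\Sigma,\nabla w\rangle. \tag{13}
$$

Take $w=r$ and put $\mathcal Q=\mathbb E[r^\top\Sigma r]$. Since $\operatorname{Var}|Z|^2=2d$, Cauchy–Schwarz gives
$$
\mathcal Q=\mathbb E\|\Sigma\|_F^2-\mathbb E\operatorname{tr}\Sigma-\mathbb E[r\cdot\mathsf k]\le\mathbb E\|\Sigma\|_F^2+\sqrt{2d\mathcal Q}.
$$
Hence $\mathcal Q\le2\Lambda$.

At regular points $\|\Sigma\|\lesssim L$, so
$$
|\mathsf k|^2\lesssim L\operatorname{Var}(|Z|^2\mid y),\qquad |\Sigma r|^2\lesssim L\,r^\top\Sigma r,\qquad \operatorname{tr}\Sigma^3\lesssim L\|\Sigma\|_F^2 .
$$
At every point, each left-hand side is $O(\mathbb E[|Z|^6\mid y])$. By Cauchy–Schwarz, irregular points contribute $O(d^3(T+d)^{-2})=O(d)$ to the expectations. Since $\mathbb E|r|^2\le d$, we obtain
$$
\mathbb E|A|^2+\mathbb E\operatorname{tr}\Sigma^3\lesssim L\Lambda .
$$

Next, $\mathcal D\Sigma=\nabla\mathcal Dr-\frac12(\Sigma-I)\Sigma$. Using (13) with $w=\mathcal Dr$,
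$$
\Lambda'=4\,\mathbb E|\mathcal Dr|^2+\mathbb E\|\Sigma\|_F^2-\mathbb E\operatorname{tr}\Sigma^3\ge-CL\Lambda .
$$
Finally, (13) with $w=r$ gives the identity $\frac d{dt}\mathbb E|r|^2=\mathbb E\|\Sigma\|_F^2-\mathbb E\operatorname{tr}\Sigma$, which is known from stochastic localization [3]. Integrate it over $I$, using $\mathbb E|r|^2\le d$ and $\mathbb E\operatorname{tr}\Sigma\le d$. ∎

### A.3 Proof of Lemma 3

Within a round, $\sigma$ and $\varpi$ vary by constant factors. Rescale $u$ by a deterministic constant so that $\sigma\asymp1$, and postpone the division by $\sigma_N$ to the end. The exact trajectory $u(\cdot)$ has the true marginals and is independent of $\xi_1,\dots,\xi_N$. In this proof, subscripts denote steps within the round.

Let
$$
\Phi_i(v)=F(a_i,u(a_i)+v)-F(a_i,u(a_i))
$$
if the exact trajectory is regular at $a_i$, and let $\Phi_i=0$ otherwise. Put $J_i=\nabla\Phi_i(0)$. Let $w_{ji}$ be the total weight of $\widetilde F_i$ in (3). Regularity gives
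$$
w_{ji}|\Phi_i(v)|\lesssim hL|v|,\qquad w_{ji}|\Phi_i(v)-J_iv|\lesssim hL^{3/2}|v|^2 .
$$

Define $e_0=0$ and
$$
e_j=\sum_{i<j,\ i\text{ free}}\chi_i+b^{(j)}+\sum_{i<j}w_{ji}\Phi_i(e_i)+\mathsf s_j .
$$
Here $b^{(j)}$ is (6) with endpoint $a_j$, including $\chi_{N/2}$ only when $j>N/2$. The term $\mathsf s_j$ is the contribution to (3) of the score errors at the sampler's actual iterates. When all nodes are regular, induction gives $e_j=U_j-u(a_j)$.

By (1), Lemma 2 and Cauchy–Schwarz,
$$
\|\chi_i\|_2+\|b^{(j)}\|_2\lesssim h^2\gamma_k,\qquad \|\mathsf s_j\|_2\lesssim\epsilon_k .
$$
Given the trajectory, the $\chi_i$ are independent and centered. Since $NhL=2L\delta\le2$, the discrete Grönwall inequality gives
$$
\max_j\|e_j\|_2^2\lesssim Nh^4\gamma_k^2+\epsilon_k^2\lesssim\delta\kappa_k .
$$

Let $\bar J_i$ be the average of $J_i$ over $\xi_i$. Define $\ell_0=\ell_1=0$ and
$$
\ell_{j+1}=(I+|I_j|\bar J_j)\,\ell_j+\chi_j\mathbf 1_{j\text{ free}} .
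$$
Then $\ell_N$ has the stated form, and $\|\ell_j\|_2\lesssim\sqrt Nh^2\gamma_k$. The difference $\rho_j=e_j-\ell_j$ satisfies
$$
\rho_j=b^{(j)}+\mathsf m_j+\mathsf s_j+\sum_{i<j}w_{ji}J_i\rho_i+\sum_{i<j}w_{ji}\big(\Phi_i(e_i)-J_ie_i\big),
$$
$$
\mathsf m_j=\sum_{0<i<j}|I_i|(J_i-\bar J_i)\ell_i+(a_j-\hat a_{j-1})J_{j-1}\ell_{j-1}.
$$
The sum in $\mathsf m_j$ is a martingale, because $\ell_i$ depends only on earlier nodes. Hence
$$
\|\mathsf m_j\|_2\lesssim\sqrt N\,hL\cdot\sqrt Nh^2\gamma_k\lesssim L\delta h^2\gamma_k .
$$
A second application of Grönwall's inequality gives
$$
|\rho_N-b^{(N)}|\lesssim\Big[|\mathsf m_N|+|\mathsf s_N|+hL\sum_{0<j<N}\big(|b^{(j)}|+|\mathsf m_j|+|\mathsf s_j|\big)\Big]+hL^{3/2}\sum_{j<N}|e_j|^2 .
$$
The bracket has $L^2$ norm $O(L\delta h^2\gamma_k+\epsilon_k)$. The last term has mean $O((L\delta)^{3/2}\sqrt\delta\,\kappa_k)$. Split the vector $\rho_N-b^{(N)}$ in proportion to these two terms to obtain $\rho_k'$ and $\rho_k''$. ∎

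## Appendix B. Proofs of the lemmas for Theorem 1

### B.1 Proof of Lemma 4

The sharp transition of a random code under diffusion is known [2, 17, 7]. What we need in addition is the sign and size of its effect on the label.

Let $\iota(s)=s-\log\cosh s$ and $g\sim\mathcal N(0,1)$. Put
$$
\mathsf i(a)=\mathbb E\,\iota(a+\sqrt a\,g),\qquad q(a)=\mathbb E\tanh(a+\sqrt a\,g).
$$
These are the mutual information and the overlap of the binary Gaussian channel. The I-MMSE identity gives $\mathsf i'=(1-q)/2>0$.

Draw $H=\lceil e^{n\mathsf i(1/2)}\rceil$ codewords independently and uniformly. Until the last paragraph, expectations include this draw. Put $\eta'=\eta/(1-\eta)\le1$. The posterior odds of codeword $j$ against $f=0$ are
$$
o_j=\frac{\eta'}H\exp\Big(\sum_{l\le n}\iota(\sqrt a\,z_{jl}x_l)\Big).
$$
With $\mathsf O=\sum_jo_j$, codeword $j$ has posterior weight $\pi_j=o_j/(1+\mathsf O)$, and $\hat f=\mathsf O/(1+\mathsf O)$.

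A codeword that did not generate $x$ is independent of $(\Xi,x)$, and its odds have conditional mean $\eta'/H$. The log-odds of the generating codeword have the law of
$$
\lambda(a)=\sum_{l\le n}\iota(a+\sqrt a\,g_l)-\log(H/\eta'),
$$
where the $g_l$ are independent standard Gaussians.

**The label is revealed inside $W$.** The variable $\lambda(a)$ is $2\sqrt n$-Lipschitz in $(g_l)$. At $a_\pm=\frac12\pm\omega$, its mean has order $\pm\sqrt n\log T$. By Gaussian concentration,
$$
\pm\lambda(a_\pm)\ge10\log T\quad\text{with probability }1-e^{-c\log^2T}. \tag{14}
$$
At $a_+$, it follows that $\mathbb E[\hat f(1-\hat f)]\le\mathbb E(1+e^{\lambda})^{-1}\lesssim T^{-10}$.

At $a_-$ we use the soft-covering argument [9]. Bayes' rule gives
$$
\mathbb E|\hat f-\eta|=(1-\eta)^2\,\mathbb E\big[|\mathsf O-\eta'|\ \big|\ f=0\big].
$$
Split the odds at $T^{-10}$. Given $x$ and $f=0$, the smaller odds are independent and have total variance at most $T^{-10}$. The larger odds have total mean $\eta'\,\mathbb P(e^{\lambda}>T^{-10})$. Hence $\mathbb E|\hat f-\eta|\lesssim T^{-5}$.

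By (2), the second integral in the lemma therefore has mean $O(T^{-5})$.

**Reduction to posterior weights.** Take two independent draws $(f^1,\Xi^1)$ and $(f^2,\Xi^2)$ from the posterior. Let $\hat\Xi=\mathbb E[\Xi\mid x]$ and $\Gamma=(\Xi^1-\hat\Xi)\cdot(\Xi^2-\hat\Xi)$.

The posterior is proportional to the prior times $e^{\sqrt\varpi\,y\cdot\Xi}$. So $\nabla^2\hat f=\varpi\,\mathbb E[(f-\hat f)(\Xi-\hat\Xi)^{\otimes2}\mid y]$. Using (13), $\Sigma=aI+\varpi\mathsf C$ and integration by parts,
$$
G=\frac{\varpi^2}2\,\mathbb E\big[(f^1-\hat f)\Gamma^2\big]+\Big(\beta-\frac a2\Big)\mathbb E[r\cdot\nabla\hat f]. \tag{15}
$$
The last term integrates over $W$ to $O(\sqrt n)$.

Let $\mathbf 1_{12}$ indicate that both draws come from the codebook and have the same index. Then
$$
\Xi^1\cdot\Xi^2=nq+n(1-q)\mathbf 1_{12}+\mathsf e,\qquad \mathsf e=(\Xi^1\cdot\Xi^2-nq)(1-\mathbf 1_{12}).
$$
To bound $\mathsf e$, regard the first draw as the one that generated $x$. Let $\pi^0$ be the posterior under the uniform prior on the cube. On $\{\mathbf 1_{12}=0\}$, the law of the second draw is dominated by $\pi^0+\sum_jo_j\delta_{z_j}$, where the sum omits the generating index if there is one. Averaging over these codewords gives at most $2\pi^0$. Under $\pi^0$, the overlap is a sum of $n$ independent signs with mean $q$. Thus $\mathbb E\,\mathsf e^2\le2n$.

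Centering in both draws is an orthogonal projection. It maps $\Xi^1\cdot\Xi^2$ to $\Gamma$, and it maps $\mathbf 1_{12}$ to
$$
\Gamma_0=\mathbf 1_{12}-\pi^{(1)}-\pi^{(2)}+s_2 .
$$
Here $s_p=\sum_j\pi_j^p$, and $\pi^{(i)}$ is the weight of the codeword in draw $i$, or zero if $f^i=0$. Hence $\|\Gamma-n(1-q)\Gamma_0\|_2^2\le2n$.

Lemma 2 gives $\int_W\mathbb E\Gamma^2=\int_W\mathbb E\|\mathsf C\|_F^2\lesssim n$. So replacing $\Gamma$ by $n(1-q)\Gamma_0$ changes the integral of (15) by $O(n\sqrt\omega)=o(n)$.

Averaging $\Gamma_0^2$ over the second draw gives $\pi^{(1)}-3(\pi^{(1)})^2+2\pi^{(1)}s_2+s_3-s_2^2$. Since $s_2^2\ge s_4$, the posterior mean of $(f^1-\hat f)\Gamma_0^2$ is
$$
(1-\hat f)(s_2-3s_3+2s_2^2)\ \ge\ (1-\hat f)\sum_j\pi_j^2(1-\pi_j)(1-2\pi_j).
$$
Use one factor $\pi_j$ to condition on codeword $j$ having generated $x$. Write $\theta=e^{\lambda}$ for its odds and $D$ for the sum of the other odds. The expectation of the right-hand side is
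$$
\eta\,\mathbb E\,\frac{\theta(1+D)(1+D-\theta)}{(1+D+\theta)^4}.
$$
The $D$-derivative of this ratio is $O(\theta/(1+\theta)^3)$, and $\mathbb E[D\mid\theta]\le\eta'$. Therefore
$$
\mathbb E\big[(f^1-\hat f)\Gamma_0^2\big]\ge\eta\,\mathbb E\,\varphi(e^{\lambda(a)}),\qquad \varphi(\theta)=\frac{\theta(1-\theta)}{(1+\theta)^4}-\frac{C\eta'\theta}{(1+\theta)^3}.
$$
Fix $\eta$ small enough that
$$
\int_0^\infty\varphi(\theta)\,\frac{d\theta}\theta=\frac16-\frac{C\eta'}2\ge\frac17 .
$$

**Integration over the window.** Use the same $(g_l)$ for every $a$. The derivative $\lambda'(1/2)$ has mean $n\mathsf i'(1/2)$ and variance $O(n)$. On $W$ we also have $|\lambda''|\lesssim\sum_l(1+g_l^2)$. By Chebyshev's inequality, outside an event of probability $O(\omega^{-2/3}/n)$,
$$
\lambda'(a)=n\mathsf i'(1/2)\big(1+O(\omega^{1/3})\big)\quad\text{throughout }W,
$$
and (14) holds as well.

On this event, change variables from $t$ to $\lambda$. The weight $\varpi^2(1-q)^2$ and the Jacobian $dt/da$ are constant on $W$ up to factors $1+o(1)$, and $\int|\varphi(\theta)|\,d\theta/\theta<\infty$. Thus
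$$
\int_W\varpi^2(1-q)^2\varphi(e^{\lambda})\,dt\gtrsim\frac1n .
$$
The exceptional event contributes $O(\omega^{1/3}/n)$ in expectation. Returning to (15), the codebook average of $\int_WG$ is at least $cn$.

Every codebook has $\int_W|G|\lesssim n$, so $\int_WG\ge cn/2$ with constant probability. By Markov's inequality, the second conclusion of the lemma fails with probability $o(1)$. Some codebook satisfies both. ∎

### B.2 Proof of Lemma 5

Fix the anchors and run the reference chain on one block. Let $V_{k,t}(y)$ be the expected value of $\hat f_{t_K}$ at the output, given position $y$ at time $t$ in the flow phase of round $k$. Put
$$
V_k=V_{k,t_{k+2}},\qquad g_k=\mathbb E|\nabla V_k|^2 .
$$

**The gradient of $V$ is close to that of $\hat f$.** Gaussian integration by parts in (4) shows that $\sqrt{v_k}\,\nabla V_k$ is the conditional covariance of $\zeta_k$ with the next value of $V$. So $v_k|\nabla V_k|^2$ is at most the conditional variance of that value. Consequently,
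$$
|\nabla V_k|\lesssim\delta^{-1/2},\qquad \sum_k\delta_kg_k\le\operatorname{Var}\hat f_{t_K}. \tag{16}
$$
The flow Jacobian within a round is $I+O(n\delta)$. Along a trajectory, therefore,
$$
|\nabla V_{k,t}-\nabla V_k|\lesssim n\delta\,|\nabla V_k|. \tag{17}
$$

Jensen's inequality and (17) give $g_k\le(1+Cn\delta)g_{k+1}$ and $g_{K-1}\le n$. With (16), this implies $g_0+\sum_k|g_{k+1}-g_k|\lesssim n$. Put $\delta_{-1}=t_1-t_0$. Since $\delta_k=\delta+O(h)$, summation by parts gives
$$
\sum_k(\delta_{k-1}-\delta_k)g_k=O(nh). \tag{18}
$$

Define the inner product
$$
\langle\phi,\psi\rangle_*=\frac12\sum_k\int_{t_k}^{t_{k+2}}\mathbb E[\nabla\phi_{k,t}\cdot\nabla\psi_{k,t}]\,dt .
$$
By (16)–(18), $\|V\|_*^2\le\operatorname{Var}\hat f_{t_K}+O(n\delta)$. Each time is covered by at most two rounds, so (2) and Lemma 4 give $\|\hat f\|_*^2\le\operatorname{Var}\hat f_{t_K}+1/T$.

The cross term can be computed exactly. During a flow phase $\mathcal DV=0$, so (2) gives
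$$
\frac d{dt}\mathbb E[V\hat f]=\frac12\mathbb E[\nabla V\cdot\nabla\hat f].
$$
During a noise injection $\mathbb E[V\hat f]$ is unchanged. Indeed, the old $V$ is the conditional mean of the new $V$, and the new $\hat f$ is the conditional mean of the old $\hat f$. Summing over the rounds,
$$
\langle V,\hat f\rangle_*=\operatorname{Var}\hat f_{t_K}-\operatorname{Cov}(V_{0,t_0},\hat f_{t_0})\ge\operatorname{Var}\hat f_{t_K}-T^{-1/2}.
$$
It follows that
$$
\|V-\hat f\|_*^2\lesssim n\delta+T^{-1/2}\lesssim\log^{-2}T. \tag{19}
$$

**The acceleration is nearly constant within a round.** For the block, $s:=s_a^\star=-x+\sqrt a\,\hat\Xi$. Put $w=2x+s$. Along the flow, the posterior's natural parameter $\sqrt a\,x$ has $a$-derivative $w/(2\sqrt a)$. Hence
$$
\frac{ds}{da}=\frac{\mathsf Cw}2,\qquad \frac{dw}{da}=\frac{\hat\Xi}{\sqrt a}+\frac{\mathsf Cw}2,\qquad A=\frac{(1-a)^{3/2}}2\,(a\mathsf Cw-3s).
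$$

Let $a\in[\frac14,\frac34]$. Since $|\Xi|^2$ is constant, $4a\,x^\top\mathsf Cx=\operatorname{Var}(|x-\sqrt a\,\Xi|^2\mid x)$, and this has mean at most $2n$. Together with $\mathbb E[r^\top\Sigma r]\le2\Lambda$, this gives $\mathbb E[w^\top\mathsf Cw]\lesssim\Lambda$. We also have $w^\top\mathsf Cw\le n|w|^2$, and $|w|$ has Gaussian tails beyond $C\sqrt n$. So $\mathbb E(w^\top\mathsf Cw)^2\lesssim n^2\Lambda$.

Now use $|(d\mathsf C/da)w|\lesssim\sqrt n\,w^\top\mathsf Cw$ and $|\mathsf Cw|^2\le n\,w^\top\mathsf Cw$. Differentiating $A$ gives $\mathbb E|\mathcal DA|^2\lesssim n^3\Lambda$. For times $t,t'$ in a round that meets $W$, we conclude that
$$
\|A_t-A_{t'}\|_2\lesssim n\delta\,\gamma_k. \tag{20}
$$

**The response of each round.** Let $G_k(t)=\mathbb E[A_t\cdot\nabla V_k]$, where both factors are evaluated on the same trajectory. Let $\mathcal T_k\subset[t_k,t_{k+2}]$ be the deterministic time interval formed by cells $1,\dots,N/2$ of round $k$. These intervals are consecutive and have length $\delta(1+O(h))$.

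Call round $k$ *active* if $\mathcal T_k$ meets $W$. Let $\bar G_k$ be the average of $G$ over $\mathcal T_k$ for active rounds, and zero otherwise. These numbers do not depend on the schedule. By Lemma 4, (5) and Cauchy–Schwarz,
$$
\delta\sum_k\bar G_k\gtrsim n,\qquad \delta\sum_k|\bar G_k|\lesssim n. \tag{21}
$$

Put $\vartheta_k^2=\int_{\mathcal T_k}\mathbb E|\nabla V_{k,t}-\nabla\hat f_t|^2dt$. For active rounds, (17) and (20) give
$$
|G_k(t)-\bar G_k|\lesssim\gamma_k\big(n\delta\sqrt{g_k}+\vartheta_k/\sqrt\delta\big).
$$
For the other rounds, $|G_k(t)|\lesssim\gamma_k\sqrt{g_k}$ and $\delta g_k\lesssim\vartheta_k^2+\int_{\mathcal T_k}\mathbb E|\nabla\hat f_t|^2dt$. Define
$$
\mathrm{err}_k=\sup_{t\in[t_k,t_{k+2}]}|G_k(t)-\bar G_k|+\delta|\bar G_k|+n\delta\,\gamma_k\sqrt{g_k}.
$$
Cauchy–Schwarz, (5), (16), (19) and Lemma 4 yield, uniformly in the anchors,
$$
\delta\sum_k\mathrm{err}_k\lesssim n\sqrt{\log T}\,\big(n\delta+\log^{-1}T+T^{-1/2}\big)=o(n). \tag{22}
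$$

**The decomposition.** The posterior mean of $f$ is a $\sqrt n$-Lipschitz function of $\sqrt a\,x$, and $1-a\le T^{-c_0}$ at time $t_K$. So $\|f_*-\hat f_{t_K}\|_{L^2(q_K)}\lesssim T^{-8}$. This proves the last assertion of the lemma.

By (8) and Gaussian integration by parts,
$$
\Delta=\sum_k\mathbb E_P[e_k\cdot\nabla V_k]+O\big(\mathbb E_P[M]+T^{-5}\big).
$$
Insert the expansion of Lemma 3. By (16), the terms $\rho_k''$ and the displayed remainder have total mean absolute value $O(\kappa+T^{-5})$. This is $o(\mu)$, because $\kappa\lesssim\mu\,nh\log T$ and $\mu\ge T^{-2}$. By Cauchy–Schwarz, the terms $\rho_k'$ contribute $O(\mu\,n\delta\sqrt{\log T})=o(\mu)$.

For the remaining terms, write each difference of values of $F$ in (6) as an integral of (1). Within a round, $\sigma=\sigma_N(1+O(\delta))$ and $|I_i|=h\varpi(1+O(\delta))$. With local indices, this gives
$$
\mathbb E_P[\Pi_i\chi_i\cdot\nabla V_k]=\frac{h^2}2\big(\xi_i-\tfrac12\big)\bar G_k+O(h^2\mathrm{err}_k), \tag{23}
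$$
$$
\mathbb E_P[b_k\cdot\nabla V_k]=\frac{h^2}2\,\mathsf S_k\bar G_k+O(h^2\mathrm{err}_k),
$$
where
$$
\mathsf S_k=\big(\xi_{N/2}-\tfrac12\big)-\tfrac12(1-\xi_0)^2-(1-\xi_{N-1})\xi_N-\tfrac12\xi_N^2,\qquad \mathbb E\,\mathsf S_k=-\frac7{12}.
$$
Set
$$
\Delta_1=\sum_k\mathbb E_P[\ell_k\cdot\nabla V_k],\qquad \Delta_2=\frac{h^2}2\sum_k\mathsf S_k\bar G_k,\qquad \Delta_3=\Delta-\Delta_1-\Delta_2 .
$$
Parts 2 and 3 follow from (21) and (22).

It remains to prove part 1. Given the anchors, $\Delta_1$ is a sum of centered functions of the individual free nodes. Each such node belongs to at most two rounds. By (5) and (16), $\gamma_k^2\lesssim n^2/\delta$ and $g_k\lesssim1/\delta$. So each summand is $O(h^2\gamma_k\sqrt{g_k})=O(\mu)$.

Let $\mathsf Z$ be the sum of $\xi_i-\frac12$ over the distinct free nodes of active rounds. There are $O(\omega/h)$ such nodes, so $\operatorname{Var}\mathsf Z\lesssim\omega/h$. By (21)–(23),
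$$
\mathbb E[\Delta_1\mathsf Z\mid\text{anchors}]=\frac{(N-2)h^2}{24}\sum_k\bar G_k+O\Big(Nh^2\sum_k\mathrm{err}_k\Big)\gtrsim nh .
$$
Cauchy–Schwarz gives $\varsigma^2\gtrsim n^2h^3/\omega=\nu^2$. ∎

*Attribution.* The alternation of deterministic flow and forward noising analyzed here is also the basis of Restart sampling [16].

## References

1. J. Altschuler and S. Chewi. Shifted composition III: Local error framework for KL divergence. 2024.
2. G. Biroli, T. Bonnaire, V. De Bortoli and M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
3. J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
4. F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
5. F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
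6. F. Chen, S. Chewi, J. Lu and M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
7. Yuan Gao and Yuling Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.
8. S. Gupta, L. Cai and S. Chen. Faster diffusion sampling with randomized midpoints: Sequential and parallel. 2024.
9. T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.
10. Yuchen Jiao and Gen Li. Instance-dependent convergence theory for diffusion models. arXiv:2410.13738.
11. Yuchen Jiao, Yuchen Zhou and Gen Li. Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562.
12. G. Li and C. Cai. Provable acceleration for diffusion models under minimal assumptions. 2024.
13. G. Li and Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. 2024.
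14. G. N. Milstein and M. V. Tretyakov. *Stochastic Numerics for Mathematical Physics*. Springer, 2004.
15. R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
16. Y. Xu, M. Deng, X. Cheng, Y. Tian, Z. Liu and T. Jaakkola. Restart sampling for improving generative processes. *NeurIPS*, 2023.
17. Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
18. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
19. Second order diffusion sampling with linear dimension dependence under minimal assumptions. arXiv:2612.41754.
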